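# The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator without blockwise constant bandwidths

Claude

*Autonomous unpublished manuscript*

Consider a kernel estimator of a density $f\in L_p(\mathbb R)$, $p>2$, with kernel $K\in L_1\cap L_2$ and bandwidths $h_n\asymp n^{-\delta}$, $0<\delta<1$. Giné and Mason proved a law of the iterated logarithm (LIL) for its centred integrated squared deviation when the bandwidth is constant on long blocks, which excludes $h_n=cn^{-\delta}$. It is shown that this restriction cannot be dropped. If $h_n=cn^{-\delta}$ and $K$ has bounded variation or compact support, the constant in the LIL is $1+\kappa$ instead of 1. Here $\kappa\in[0,\infty]$ depends only on $K$ and is given by a concave majorant formula of the type known for the generalized random energy model. Every value of $\kappa$ occurs for some smooth kernel of bounded variation. For these bandwidths and an arbitrary kernel, the usual LIL holds if and only if $\kappa=0$. Finally, a sequence $h_n\asymp n^{-\delta}$ gives the usual LIL for all kernels if and only if $h_1,\dots,h_n$ take $(\log n)^{O(1)}$ distinct values. The proofs rest on the Mellin transform, a Lindeberg argument for maxima of martingales and a truncated second moment method.

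*Keywords:* bandwidth; generalized random energy model; integrated squared deviation; kernel density estimator; law of the iterated logarithm; Mellin transform

## 1. Introduction

The integrated squared deviation of a kernel density estimator has long been known to be asymptotically normal (Bickel and Rosenblatt 1973; Hall 1984). The corresponding LIL is due to Giné and Mason (2004). Their theorem requires the bandwidth to stay constant on long blocks of sample sizes, so it does not apply to $h_n=n^{-\delta}$. This looks like a convenience of the proof, and we know of no work that asks whether it is more than that. We show here that it is, and we compute what happens without it.

Let $X,X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R$. The standing assumptions are
$$\int f^p<\infty\quad\text{for some }p>2,\tag{1.1}$$
$$K\in L_1\cap L_2,\qquad \int K=1,\tag{1.2}$$
$$h_n\asymp n^{-\delta}\quad\text{for some }\delta\in(0,1).\tag{1.3}$$
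Monotonicity of $h_n$ is not required. Put
$$f_{n,K}(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad J_n=\|f_{n,K}-\mathrm Ef_{n,K}\|_2^2-\mathrm E\|f_{n,K}-\mathrm Ef_{n,K}\|_2^2,$$
$$L(x)=\int K(x+y)K(y)\,dy,\qquad \sigma^2=2\|f\|_2^2\|L\|_2^2,\qquad Z_n=\frac{n\sqrt{h_n}}{\sigma}J_n,\qquad a_n=\sqrt{2\log\log n}.$$
Giné and Mason (2004, Theorem 5.1) prove that
$$\limsup_{n\to\infty}\pm Z_n/a_n=1\quad\text{a.s.}\tag{1.4}$$
Besides (1.1)–(1.3), they assume that $K$ has bounded variation, that $\delta<1/3$, and that $h_n$ is non-increasing and constant on blocks $[\lambda_k,\lambda_{k+1})$ with $\lambda_{k+1}/\lambda_k\to1$ and $\log\log\lambda_k\sim\log k$. We shall be interested mainly in bandwidths that move in small steps, meaning that
$$\sup_n|h_{n+1}^{-1}-h_n^{-1}|<\infty.\tag{1.5}$$
This holds for $h_n=cn^{-\delta}$.

Call a continuous non-decreasing function $B:[0,\infty)\to[0,1]$ with $B(\infty)=1$ a *profile*. Let $\bar B$ be its least concave majorant and $\bar B'$ the right derivative of $\bar B$, and set
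$$M_B(t)=\int_0^t\sqrt{2\bar B'(u)}\,du,\qquad \kappa(B)=\limsup_{t\to\infty}\frac{M_B(t)}{\sqrt{2\log t}}.$$
Write $\hat K(\xi)=\int e^{-i\xi x}K(x)\,dx$. The kernel has a spatial profile and a frequency profile,
$$A_{\rm sp}(t)=\frac{\int_{|x|\le e^t}L^2}{\int L^2},\qquad A_{\rm fr}(t)=\frac{\int_{|\xi|\le e^t}|\hat K|^4}{\int|\hat K|^4}.$$
Under (1.1)–(1.3) and (1.5) we shall prove that
$$\limsup_{n\to\infty}\pm Z_n/a_n=1+\kappa\quad\text{a.s.},$$
with $\kappa=\kappa(A_{\rm sp})$ if $K$ has bounded variation and $\kappa=\kappa(A_{\rm fr})$ if $K$ has compact support. For other kernels $\kappa$ is defined through a Mellin transform, and we locate the upper limit only in $[1+\kappa/\sqrt2,\,1+\kappa]$. This still shows that (1.4) is equivalent to $\kappa=0$. If $K$ has bounded variation and $X$ has a moment of some positive order, the exact norming is $a_n+M_{A_{\rm sp}}(\log(1/h_n))$, even when $\kappa=\infty$.

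All kernels in common use have $\kappa=0$, so for them the blocks are unnecessary. Within the class considered by Giné and Mason, however, $\kappa$ takes every value in $[0,\infty]$, and the norming can be of order $(\log n)^b$ for any $b\in(0,1/2)$. We also find the sharp form of the block condition. Under (1.1) and (1.3), the LIL (1.4) holds for all kernels (1.2) exactly when $h_1,\dots,h_n$ take $(\log n)^{O(1)}$ distinct values. This contains the theorem of Giné and Mason.

The mechanism is the following. The part of $L$ at distance $T$ from the origin makes $J_n$ depend on pairs of observations at distance $Th_n$. A relative change of order $1/T$ in the bandwidth replaces these pairs by others. While $n$ doubles, this component of $J_n$ therefore runs through about $T$ nearly independent values. The components at different distances compete like the levels of the generalized random energy model of Derrida (1985).

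For the tree-indexed version of that model, the concave majorant formula for the maximum is due to Bovier and Kurkova (2004). The change of measure in Section 4.2 follows the optimal path described by Addario-Berry and Maillard (2018, equation (1.3)), and truncation of second moments by a barrier is standard in that subject (see Kistler 2015). For stationary Gaussian processes the classical entropy bounds give expected maxima up to constant factors (see Marcus and Pisier 1981), but here the constant is needed.

The smoothing of the maximum in Section 3 goes back to Chatterjee (2006) and Chernozhukov *et al.* (2013). Imai and Koike (2025) give general Gaussian approximations for vectors of $U$-statistics with size-dependent kernels. Our coordinates have different sample sizes, and we argue directly.

Section 2 studies the profiles. Section 3 replaces $Z_n$ by a Gaussian sequence, whose expected maxima are estimated in Section 4. The theorems are stated and proved in Section 5, and Section 6 contains the examples. The letters $C$ and $c$ denote positive constants that may depend on $f$, $K$, $\{h_n\}$ and on parameters already fixed, such as $\varepsilon$, but never on running variables.

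## 2. Spectral computations

Let $B$ be a profile. Call $t$ a *contact point* if $B(t)=\bar B(t)$. The origin is a contact point. The other points form disjoint open intervals, the *gaps*, on each of which $\bar B$ is affine. The gaps are bounded, because $\bar B\le1$ and $B(\infty)=1$. The function $M_B$ is concave and vanishes at 0.

For $y>0$ let $\tau_B(y)$ be the length of the interval $\{u:\bar B'(u)>y\}$. It is a contact point, it minimizes $u\mapsto1-B(u)+yu$, and $\tau_B(y)\le1/y$. If $\Psi_B(y)$ denotes the minimum, then for $y<y'$
$$(y'-y)\tau_B(y')\le\Psi_B(y')-\Psi_B(y)\le(y'-y)\tau_B(y).\tag{2.1}$$
Moreover,
$$M_B(t)=\sqrt2\int_0^\infty\min\{\tau_B(x^2),t\}\,dx.\tag{2.2}$$

**Lemma 2.1.** *Let $B$ and $B_1$ be profiles.*

(a) *The upper limit defining $\kappa(B)$ is attained along contact points.*

(b) *If $\kappa(B)<\infty$, then $1-B(t)=O(t^{-1}\log t)$.*

(c) *If $\int_0^\infty(1-B)<\infty$, then $\kappa(B)=0$.*

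(d) *Suppose that for every $\theta>1$ there are $C,c>0$ such that $1-B(\theta u)\le1-B_1(u)+Ce^{-cu}$ for all $u\ge0$, and that the same holds with $B$ and $B_1$ interchanged. Then $M_B\le(1+\varepsilon)M_{B_1}+C_\varepsilon$ for every $\varepsilon>0$, and conversely. In particular $\kappa(B)=\kappa(B_1)$.*

*Proof.* Part (a) holds because on a gap $M_B$ is affine while $\sqrt{2\log t}$ is concave.

For (b), concavity gives $\sqrt{2\bar B'(u-)}\le M_B(u)/u$. Hence $\bar B'(u-)\le Cu^{-2}\log u$ and $1-\bar B(u)\le Cu^{-1}\log u$ for $u\ge e$. This proves (b) at contact points. If $t\ge e$ lies in a gap $(t_1,t_2)$, then
$$1-B(t)\le1-\bar B(t_1)\le1-\bar B(t_2)+t_2\bar B'(t_2-)\le Ct_2^{-1}\log t_2\le Ct^{-1}\log t.$$

In (c) we have $\int u\bar B'(u)\,du=\int(1-\bar B)<\infty$. By Cauchy–Schwarz, for $t>t_0\ge1$,
$$M_B(t)-M_B(t_0)\le\Big(\int_{t_0}^\infty u\bar B'(u)\,du\Big)^{1/2}\sqrt{2\log t},$$
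and the integral is small when $t_0$ is large.

For (d), apply the hypothesis at $u=\max\{\tau_{B_1}(\theta y),c^{-1}\log(1/y)\}$. For small $y$ this gives $\Psi_B(y)\le\Psi_{B_1}(\theta y)+Cy\log(1/y)$, and the same holds with the profiles interchanged. Given $r>1$, choose $\theta\in(1,r)$ with $\theta r-1/\theta\le r(r-1)$. By (2.1),
$$(r-1)y\,\tau_B(ry)\le\Psi_{B_1}(\theta ry)-\Psi_{B_1}(y/\theta)+Cy\log(1/y)\le r(r-1)y\,\tau_{B_1}(y/r)+Cy\log(1/y).$$
Thus $\tau_B(y)\le r\tau_{B_1}(y/r^2)+C\log(1/y)$ for small $y$. For the remaining $y$ use $\tau_B(y)\le1/y$. Then (2.2) yields $M_B\le r^2M_{B_1}+C$. □

The function $\psi=L/\|L\|_2$ is even, bounded and integrable, and so is $\psi^*=|\hat K|^2/\||\hat K|^2\|_2$. On the real even functions in $L_2$, define the dilations and the Mellin transform
$$U_sg(x)=e^{s/2}g(e^sx),\qquad \tilde g(\omega)=\pi^{-1/2}\int_0^\infty g(x)x^{-1/2+i\omega}\,dx.$$
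The Mellin transform is the Fourier transform in the variable $z=\log x$. It is an isometry, and it turns $U_s$ into multiplication by $e^{-is\omega}$. Let $P_t$ be the orthogonal projection that multiplies $\tilde g$ by $1\{|\omega|\le e^t\}$. It commutes with the dilations, and
$$\|(U_s-U_{s'})P_tg\|_2\le e^t|s-s'|\,\|g\|_2.\tag{2.3}$$
For an arbitrary kernel (1.2) we now define
$$\mu=|\tilde\psi|^2,\qquad A(t)=\|P_t\psi\|_2^2=\int_{|\omega|\le e^t}\mu(\omega)\,d\omega,\qquad M=M_A,\qquad\kappa=\kappa(A).\tag{2.4}$$
The even probability density $\mu$ is determined by $\langle U_s\psi,\psi\rangle=\int e^{is\omega}\mu(\omega)\,d\omega$. By Plancherel's theorem, $\psi^*$ has the same $\mu$ as $\psi$.

Since $\psi$ is bounded and integrable, $\tilde\psi$ is bounded and real analytic. Hence $A$ is continuously differentiable and $A<1$ everywhere. It follows that $\bar A'>0$ everywhere, and that $\tau_A(y)\to\infty$ as $y\to0$.

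**Lemma 2.2.** *Put $\alpha=1$ if $K$ has bounded variation or compact support, and $\alpha=1/2$ otherwise. Then*
$$\mu(\omega)\le C(1+|\omega|)^{-\alpha},\qquad \|P_t(\psi1_{|x|>R})\|_2^2\le Ce^t/R\quad(R\ge1).\tag{2.5}$$
*If $K$ has bounded variation, the pair $A$, $A_{\rm sp}$ satisfies the hypothesis of Lemma 2.1(d), and*
$$\|1_{|x|\le R}\,(I-P_t)\psi\|_2^2\le C(Re^{-t}+R^{-1})\quad(R\ge1).\tag{2.6}$$
*If $K$ has compact support, the pair $A$, $A_{\rm fr}$ satisfies the hypothesis of Lemma 2.1(d).*

*Proof.* Since $\psi\in L_1$, the Mellin transform of $\psi1_{|x|>R}$ is bounded by $CR^{-1/2}$. This gives the second inequality in (2.5).

For $|\omega|\ge1$ and any real $\xi$, van der Corput's second derivative test (Stein 1993, Chapter VIII, §1.2) gives
$$\Big|\int_Y^{2Y}e^{i(\omega\log x+\xi x)}x^{-1/2}\,dx\Big|\le C(Y/|\omega|)^{1/2}.$$
Sum over $Y=2^{-j}R$, $j\ge1$, and integrate in $\xi$ against $\hat\psi\in L_1$. This bounds the Mellin transform of $\psi1_{|x|\le R}$ by $C(R/|\omega|)^{1/2}$. The choice $R=|\omega|^{1/2}$ proves (2.5) with $\alpha=1/2$.

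Now let $K$ have bounded variation. Then so does $\psi$, and integration by parts bounds the Mellin transform of $\psi1_{|x|\le R}$ by $CR^{1/2}/|\omega|$. The choice $R=|\omega|$ proves (2.5) with $\alpha=1$. We also obtain
$$\|(I-P_t)(\psi1_{|x|\le R})\|_2^2\le CRe^{-t}.\tag{2.7}$$
Taking $R=e^u$ and $t=\theta u$, we get $\sqrt{1-A(\theta u)}\le\sqrt{1-A_{\rm sp}(u)}+Ce^{-(\theta-1)u/2}$. In the other direction let $g=\psi1_{|x|>e^{\theta u}}$. By (2.5),
$$\|g\|_2^2=\langle\psi,g\rangle\le\|P_ug\|_2+\sqrt{1-A(u)}\,\|g\|_2\le Ce^{-(\theta-1)u/2}+\tfrac12(1-A(u))+\tfrac12\|g\|_2^2.$$
These two estimates give the hypothesis of Lemma 2.1(d).

To prove (2.6), split $\psi$ at $|x|=eR$. The inner part is covered by (2.7). For the outer part $g$ we have $1_{|x|\le R}(I-P_t)g=-1_{|x|\le R}P_tg$. In the variable $z=\log x$, the function $e^{z/2}g(e^z)$ is supported in $z\ge1+\log R$ and has $L_1$ norm at most $CR^{-1/2}$. The operator $P_t$ becomes convolution with $\sin(e^tz)/(\pi z)$, whose $L_2$ norm on $\{|z|\ge1\}$ is at most 1. Young's inequality completes the proof of (2.6).

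If $K$ has compact support, then $\hat K$ and $\hat K'$ belong to $L_2$, so $\psi^*$ has bounded variation. The argument for bounded variation then applies to $\psi^*$, whose spatial profile is $A_{\rm fr}$. □

## 3. Simplifying the problem: passage to a Gaussian sequence

Let $\varphi$ be the density of $X_1-X_2$. It is continuous and $\varphi\le\varphi(0)=\|f\|_2^2$. Put $w=\varphi/\varphi(0)$ and $s_n=\log(1/h_n)$.

Let $W$ be an isonormal Gaussian process on $L_2((0,\infty)\times\mathbb R)$, and let $\mathbf e_n=n^{-1}1_{(0,n^2]}$. For $g\in L_2$ and a weight $0\le w_1\le1$, define
$$G_n(g,w_1)=W(\mathbf e_n\otimes\sqrt{w_1}\,U_{s_n}g),\qquad G_n=G_n(\psi,w).$$
Then
$$\mathrm EG_nG_m=\frac{(n\wedge m)^2}{nm}\,c_{nm},\qquad c_{nm}=\int(U_{s_n}\psi)(U_{s_m}\psi)\,w,\qquad|c_{nm}|\le1.$$

We use the standard Gaussian inequalities freely (see Adler and Taylor 2007, Chapters 1 and 2). In particular, the maximum of centred Gaussian variables with variances at most 1 has variance at most 1, and each of its tails about the mean is at most $e^{-x^2/2}$. Also, by the Sudakov–Fernique inequality, for every finite set $I$,
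$$\mathrm E\max_{n\in I}G_n(g,w_1)\le\sqrt b\;\mathrm E\max_{n\in I}G_n(g,w_2)\quad\text{if }w_1\le bw_2.\tag{3.1}$$

We also need the following consequence of the exponential inequality of Giné *et al.* (2000), in the form recorded by Giné and Mason (2004, Theorem 3.1). Let $Q$ be bounded, with $\mathrm EQ(x,X)=\mathrm EQ(X,x)=0$ for all $x$. With $L_2$ norms taken under the law of the sample, put
$$\Lambda=j\|Q\|_2+\sqrt j\,\sup_x\big(\|Q(x,\cdot)\|_2+\|Q(\cdot,x)\|_2\big)+\|Q\|_\infty.$$
Then, with a universal constant $C$,
$$\Pr\Big\{\Big|\sum_{i\ne i'\le j}Q(X_i,X_{i'})\Big|>x\Lambda\Big\}\le Ce^{-\sqrt x/C},\qquad x\ge1.\tag{3.2}$$

**Proposition 3.1.** *Assume (1.1)–(1.3). There is $\eta>0$ such that, for all large $N$, all non-empty sets of integers $I\subset[N,N^2]$, all real $b$ and either sign,*
$$\Pr\{\max_IG_n>b+1\}-N^{-\eta}\le\Pr\{\max_I\pm Z_n>b\}\le\Pr\{\max_IG_n>b-1\}+N^{-\eta}.$$

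*Proof.* Let $r_h(x)=\mathrm EL((x-X)/h)$ and
$$H_h(x,y)=L\Big(\frac{x-y}h\Big)-r_h(x)-r_h(y)+\mathrm Er_h(X).$$
Then $\|f_{n,K}-\mathrm Ef_{n,K}\|_2^2=n^{-2}h_n^{-1}\sum_{i,j\le n}H_{h_n}(X_i,X_j)$. By Hölder's inequality, $\mathrm E|L((x-X)/h)|\le Ch^{1-1/p}$ uniformly in $x$. Put $\zeta=\delta(1/2-1/p)$, which we may take in $(0,1/2)$, and
$$g_n=\frac{2H_{h_n}}{\sigma n\sqrt{h_n}},\qquad S_n=\sum_{i<j\le n}g_n(X_i,X_j).$$
Since $H_h(x,x)$ differs from $L(0)$ by $O(h^{1-1/p})$, we have $|Z_n-S_n|\le Cn^{-\zeta}$ surely. Also,
$$\|g_n\|_\infty\le Cn^{-1/2},\qquad\sup_x\mathrm E|g_n(x,X)|\le Cn^{-1-\zeta},\qquad\sup_x\mathrm Eg_n^2(x,X)\le Cn^{-3/2-\zeta},\tag{3.3}$$
the third bound being the product of the first two. The function $H_h$ is the orthogonal projection of $L((x-y)/h)$ onto the degenerate kernels, and the two differ uniformly by $O(h^{1-1/p})$. Therefore
$$\mathrm Eg_n(X_1,X_2)g_m(X_1,X_2)=\frac2{nm}\big(c_{nm}+O((nm)^{-\zeta})\big).\tag{3.4}$$

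The vector $S=(S_n)_{n\in I}$ is the sum over $j\le N^2$ of the martingale differences $d_j$ with coordinates $d_{j,n}=1_{j\le n}\sum_{i<j}g_n(X_i,X_j)$. The vector $G=(G_n)_{n\in I}$ has the law of $\sum_jd_j'$, where the $d_j'$ are independent centred Gaussian vectors, independent of the sample, with covariances
$$\Gamma_j(n,m)=1_{j\le n\wedge m}\,\frac{2j-1}{nm}\,c_{nm}.$$
Let $\Sigma_j$ be the covariance matrix of $d_j$ given $X_1,\dots,X_{j-1}$. For $j\le\nu:=n\wedge m$,
$$\Sigma_j(n,m)=\sum_{i,i'<j}Q(X_i,X_{i'}),\qquad Q(x,y)=\mathrm Eg_n(x,X)g_m(y,X).$$
By Schur's test and (3.3), the integral operator with kernel $g_n$ on $L_2(f\,dx)$ has norm at most $Cn^{-1-\zeta}$. Together with (3.3) and (3.4), this gives
$$\|Q\|_2\le C\nu^{-2-\zeta},\qquad\|Q(x,\cdot)\|_2+\|Q(\cdot,x)\|_2\le C\nu^{-7/4-\zeta},\qquad\|Q\|_\infty\le C\nu^{-3/2-\zeta}.$$
So $\Lambda\le C\nu^{-1-\zeta}$. Apply (3.2) with $x=\nu^{\zeta/2}$ to the terms with $i\ne i'$, and Hoeffding's inequality to those with $i=i'$. By (3.4), the mean of $\Sigma_j(n,m)$ is $\Gamma_j(n,m)+O(\nu^{-1-2\zeta})$. Also apply Bernstein's inequality to $d_{j,n}$ conditionally on $X_j$. Outside an event of probability $O(\exp(-N^c))$, we then have for all $j\le N^2$
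$$\max_{n,m}|\Sigma_j(n,m)-\Gamma_j(n,m)|\le C(j\vee N)^{-1-\zeta/2},\qquad\|d_j\|_\infty+\|d_j'\|_\infty\le N^{-1/8}.\tag{3.5}$$
The variables $d_j$ and $\Sigma_j$ are bounded by powers of $N$, and $d_j'$ is Gaussian. So the exceptional event is negligible in all the expectations below.

Let $\beta=12\log N$. For real $b'$ and $z\in\mathbb R^I$ put
$$\Phi(z)=\Big(1+\sum_{n\in I}e^{\beta(z_n-b')}\Big)^{-1},\qquad\pi_n(z)=e^{\beta(z_n-b')}\Phi(z).$$
Then $\sum_n\pi_n\le1$ and
$$1\{\max z_n\le b'-\tfrac14\}-N^{-1}\le\Phi(z)\le1\{\max z_n\le b'+\tfrac14\}+N^{-1}.\tag{3.6}$$
Differentiation gives $\sum_{n,m}|\partial_n\partial_m\Phi|\le3\beta^2$. It also shows that the third derivative of $\Phi$ in a direction $y$ is at most $13\beta^3\sum_n\pi_n|y_n|^3$ in absolute value. Furthermore $\pi_n(z+y)\le e^{2\beta\|y\|_\infty}\pi_n(z)$. Hence, if $\|y\|_\infty\le N^{-1/8}$, the remainder in the second-order Taylor expansion of $\Phi(z+y)$ is at most
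$$C\beta^3N^{-1/8}\sum_n\pi_n(z)y_n^2.$$
For arbitrary $y$ it is at most $C\beta^3\|y\|_\infty^3$.

Now expand $\Phi(T_j+d_j)-\Phi(T_j+d_j')$ about $T_j=\sum_{i<j}d_i+\sum_{i>j}d_i'$, and integrate first over $X_j$ and $d_j'$. The linear terms vanish. By (3.5), the quadratic terms contribute at most $C\beta^2(j\vee N)^{-1-\zeta/2}$. Since $\Gamma_j(n,n)\le2/(j\vee N)$, the remainders contribute at most $C\beta^3N^{-1/8}/(j\vee N)$. Summing over $j$, we obtain
$$|\mathrm E\Phi(S)-\mathrm E\Phi(G)|\le C(\log N)^4\big(N^{-\zeta/2}+N^{-1/8}\big).$$
The same proof applies to $-S$. The proposition follows from (3.6) and $|Z_n-S_n|\le1/2$. □

Let $I_k=[2^k,2^{k+1})\cap\mathbb N$. Then $a_n\sim\sqrt{2\log k}$ uniformly for $n\in I_k$.

**Corollary 3.2.** *Assume (1.1)–(1.3).*

(a) *Almost surely, $\max_{I_k}|Z_n|\le\mathrm E\max_{I_k}G_n+(1+o(1))\sqrt{2\log k}$.*

(b) *Let $I^{(j)}\subset[N_j,N_j^2]$ with $N_j\to\infty$, and suppose that $\mathrm E\max_{I^{(j)}}G_n\ge m_j\to\infty$. Then $\limsup_jm_j^{-1}\max_{I^{(j)}}\pm Z_n\ge1$ almost surely.*

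*Proof.* Combine Proposition 3.1 with Gaussian concentration. In (a), an excess of $1+\sqrt{2(1+\varepsilon)\log k}$ has probability at most $2(k^{-1-\varepsilon}+2^{-k\eta})$, which is summable. In (b), the probability that the maximum exceeds $(1-\varepsilon)m_j$ tends to 1, so this event occurs infinitely often almost surely. □

## 4. Expected maxima

### 4.1. An upper bound by layers

**Proposition 4.1.** *Assume (1.1)–(1.3). For every $q>1$ there is $C$ such that, for all $k\ge1$ and $t\ge0$,*
$$\mathrm E\max_{n\in I_k}G_n(P_t\psi,w)\le q^2M(t)+C.$$

*Proof.* By (3.1) we may replace $w$ by 1. For $i\ge1$ let $\lambda_i=q^{-i}$ and $t_i=t\wedge\tau_A(2\lambda_i^2)$, and let $t_0=0$. Let $i_*$ be the first $i\ge1$ with $t_i=t$. Split $P_t\psi$ into the orthogonal layers
$$\psi_1=P_{t_1}\psi,\qquad\psi_i=(P_{t_i}-P_{t_{i-1}})\psi\quad(2\le i\le i_*),$$
and put $\rho_i=\|\psi_i\|_2^2$.

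For $2\le i\le i_*$ the point $t_{i-1}$ is a contact point, beyond which $\bar A'\le2\lambda_{i-1}^2$. For $1\le i\le i_*$ we have $\bar A'>2\lambda_i^2$ on $(t_{i-1},t_i)$. Therefore
$$\rho_1\le1,\qquad\rho_i\le2q^2\lambda_i^2(t_i-t_{i-1})\quad(i\ge2),\qquad\sum_{i\le i_*}\lambda_i(t_i-t_{i-1})\le\tfrac12M(t).\tag{4.1}$$

Let $\phi_i=\psi_i/\sqrt{\rho_i}$, with $\phi_i=0$ if $\rho_i=0$. Set $Y_i(n)=G_n(\phi_i,1)$ and $R_l(n)=\sum_{i\le l}Y_i(n)^2$. Then $\max_{n\in I_k}\sqrt{R_l(n)}$ is the supremum of the Gaussian process $G_n(\sum_{i\le l}\theta_i\phi_i,1)$ over $n\in I_k$ and unit vectors $\theta\in\mathbb R^l$. This process has variances at most 1. By (2.3), its canonical distance is at most
$$\sqrt{2|\log(n/n')|}+e^{t_l}|s_n-s_{n'}|+|\theta-\theta'|.$$
On $I_k$, both $\log n$ and $s_n$ range over intervals of bounded length. So the covering number at radius $r\le1$ is at most $e^{t_l}(C/r)^{l+3}$.

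Use the union bound on an $r$-net, and Dudley's entropy bound for the increments over distances at most $r$. The expected supremum is then at most $(1+Cr)\sqrt{2t_l}+C_r\sqrt l$. The variance of the supremum is at most 1. Fixing $r$ small, we conclude that
$$\mathrm E\max_{n\in I_k}R_l(n)\le2qt_l+Cl.\tag{4.2}$$

Now $\sqrt{\rho_i}\,Y_i\le\lambda_iY_i^2/2+\rho_i/(2\lambda_i)$. Summation by parts gives
$$\sum_{i\le i_*}\lambda_iY_i^2=\sum_{l<i_*}(\lambda_l-\lambda_{l+1})R_l+\lambda_{i_*}R_{i_*},$$
with positive coefficients. Insert (4.2), sum by parts again and use (4.1):
$$\mathrm E\max_{I_k}G_n(P_t\psi,1)\le q\sum_i\lambda_i(t_i-t_{i-1})+C\sum_i\lambda_i+\sum_i\frac{\rho_i}{2\lambda_i}\le\frac{q+q^2}2M(t)+C.\qquad\square$$

### 4.2. A lower bound by a truncated second moment

Assume (1.5). For large $s$ let $n(s)$ be the first $n$ with $s_n\ge s$. By (1.5) and (1.3),
$$0\le s_{n(s)}-s\le Ce^{-s},\qquad|\log n(s)-s/\delta|\le C.\tag{4.3}$$
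Fix $\varepsilon\in(0,1/2)$, and put
$$\mathcal S=[(1+\varepsilon)t,(1+2\varepsilon)t],\qquad I(t)=\{n(s):s\in\mathcal S\}.$$
For large $t$ we have $I(t)\subset[N,N^2]$ with $N=\min I(t)$. Also $a_n\sim\sqrt{2\log t}$ uniformly on $I(t)$.

**Proposition 4.2.** *Assume (1.1)–(1.3) and (1.5), and let $\alpha$ be as in Lemma 2.2. For all sufficiently large contact points $t$ of $A$,*
$$\mathrm E\max_{n\in I(t)}G_n\ge(1-\varepsilon)^3\big(\sqrt{2\log t}+\sqrt\alpha\,M(t)\big).$$

*Proof.* (i) *The shift.* Let $\lambda(u)=\sqrt{\bar A'(u)/2}>0$. Almost everywhere on the contact set, $A'=\bar A'$. On a gap, $\lambda$ is constant, and $A$ and $\bar A$ have the same increment. On an initial part of a gap, $A$ has the smaller increment. Since $t$ is a contact point, it follows that
$$\int_0^u\frac{dA}{\lambda^2}\le2u\quad(u\ge0),\qquad\int_0^t\frac{dA}\lambda=\int_0^t2\lambda(u)\,du=M(t).\tag{4.4}$$

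Choose $\gamma>0$ so small that
$$(1+2\gamma)(1-\varepsilon)^2\alpha<\alpha-4\gamma,\tag{4.5}$$
and choose $u_0$ with $A(u_0)\ge1-\varepsilon$. Write $\Delta=\varepsilon t$ for the length of $\mathcal S$, and define
$$\chi(u)=(1-\varepsilon)\times\begin{cases}\sqrt{2\log\Delta},&0\le u\le u_0,\\ \sqrt\alpha/\lambda(u),&u_0<u\le t\text{ and }\lambda(u)\ge e^{-\gamma u},\\ 0,&\text{otherwise.}\end{cases}$$
Let $v$ be the real even function with $\tilde v(\omega)=\chi(\log^+|\omega|)\tilde\psi(\omega)$. Put $v_l=P_lv$ for integers $l\ge0$, and $v_{-1}=0$. By (4.4),
$$\|v_l\|_2^2\le2(1-\varepsilon)^2(\log\Delta+\alpha l),\qquad\|v\|_2^2\le Ct.\tag{4.6}$$
The set where $\lambda(u)<e^{-\gamma u}$ contributes at most $\int e^{-\gamma u}\lambda^{-2}\,dA\le2/\gamma$ to the second integral in (4.4). Hence
$$\langle\psi,v\rangle\ge(1-\varepsilon)^2\sqrt{2\log\Delta}+(1-\varepsilon)\sqrt\alpha\,M(t)-C.\tag{4.7}$$
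Finally, $\chi(u)\le\sqrt{2\log\Delta}\,e^{\gamma u}$. Plancherel's theorem in $r$, the first bound in (2.5) and $\int\mu=1$ give, for $l\ge0$,
$$\int_{\mathbb R}\langle v-v_{l-1},U_rv\rangle^2\,dr=2\pi\int\chi^4\mu^2\,d\omega\le C(\log\Delta)^2e^{-(\alpha-4\gamma)l}.\tag{4.8}$$
Here $\chi$ is evaluated at $\log^+|\omega|$, and the middle integral is over $|\omega|>e^{l-1}$, or over $\mathbb R$ if $l=0$.

(ii) *The first moment.* Choose $c_0>0$ with $w\ge1-\varepsilon$ on $[-c_0,c_0]$, and let $G_n'=G_n(\psi,1_{[-c_0,c_0]})$. For $s\in\mathcal S$ put
$$V_s=\mathbf e_{n(s)}\otimes U_sv,\qquad V_{s,l}=\mathbf e_{n(s)}\otimes U_sv_l,$$
and write $\mathcal E(V)=\exp(W(V)-\|V\|^2/2)$. We take versions that are measurable in $s$. Under the measure $\mathcal E(V_s)\,d\Pr$, each $W(V)$ is shifted by $\langle V,V_s\rangle$. In particular, with $n=n(s)$, the variable $G_n'$ acquires the mean
$$\big\langle\psi1_{|x|\le c_0e^{s_n}},\,U_{s-s_n}v\big\rangle.$$
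Recall that $v=P_tv$ and $s\ge(1+\varepsilon)t$. By (2.3) and (4.3), removing the dilation changes this mean by $O(e^{-\varepsilon t}\sqrt t)$. By (2.5), removing the indicator changes it by $O(e^{-\varepsilon t/2}\sqrt t)$. So for large $t$ the mean is at least $\langle\psi,v\rangle-1$.

Let $\Omega_s$ be the event that
$$G'_{n(s)}\ge\langle\psi,v\rangle-3\qquad\text{and}\qquad W(V_{s,l})\le(1+\gamma)\|v_l\|_2^2+1/\gamma\ \text{ for all }l\ge0.$$
Under the shifted measure, the first requirement fails with probability at most $1/4$. The sequence $W(V_{s,l})-\|v_l\|_2^2$ is then a Brownian motion observed at the times $\|v_l\|_2^2$. So the second requirement fails with probability at most $e^{-2}<1/4$. Consequently
$$Y=\frac1\Delta\int_{\mathcal S}\mathcal E(V_s)1_{\Omega_s}\,ds\quad\text{satisfies}\quad\mathrm EY\ge\tfrac12.$$

(iii) *The second moment.* For $s,s'\in\mathcal S$ let $l=l(s,s')\ge-1$ be the least integer with $|\langle v-v_l,U_{s'-s}v\rangle|\le1$. It exists because $v_l=v$ for $l\ge t$. By orthogonality, $\mathcal E(V_s)=\mathcal E(V_{s,l})\,\mathcal E(V_s-V_{s,l})$. On $\Omega_s$ the first factor is at most $\exp\{(\frac12+\gamma)\|v_l\|_2^2+1/\gamma\}$, and it equals 1 if $l=-1$. Moreover,
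$$\mathrm E\,\mathcal E(V_s-V_{s,l})\mathcal E(V_{s'})=\exp\langle V_s-V_{s,l},V_{s'}\rangle\le e.$$
For fixed $s$ and $l\ge0$, the set of $s'$ with $l(s,s')=l$ has measure at most the right side of (4.8). Using (4.6) and then (4.5), we obtain
$$\mathrm EY^2\le e+\frac{C(\log\Delta)^2}{\Delta}\sum_{l\ge0}\exp\big\{(1+2\gamma)(1-\varepsilon)^2(\log\Delta+\alpha l)-(\alpha-4\gamma)l\big\}=e+o(1).$$
Thus $\Pr\{Y>0\}\ge(\mathrm EY)^2/\mathrm EY^2\ge1/12$ for large $t$.

On $\{Y>0\}$ we have $\max_{I(t)}G_n'\ge\langle\psi,v\rangle-3$. This maximum has variance at most 1, so by Chebyshev's inequality its mean is at least $\langle\psi,v\rangle-7$. By (3.1), $\mathrm E\max_{I(t)}G_n\ge\sqrt{1-\varepsilon}\;\mathrm E\max_{I(t)}G_n'$. Now (4.7) completes the proof. □

## 5. The LIL for general kernels and bandwidths

We can now prove the main results. Recall that $\kappa$ is defined in (2.4).

**Theorem 5.1.** *Assume (1.1)–(1.3) and (1.5). If $K$ has bounded variation or compact support, then*
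$$\limsup_{n\to\infty}\pm\frac{n\sqrt{h_n}}{\sqrt{2\sigma^2\log\log n}}\,J_n=1+\kappa\quad\text{a.s.}$$
*In the first case $\kappa=\kappa(A_{\rm sp})$, and in the second $\kappa=\kappa(A_{\rm fr})$.*

*For every kernel (1.2), the upper limit lies almost surely in $[1+\kappa/\sqrt2,\,1+\kappa]$. Hence it equals 1 if and only if $\kappa=0$, and it is finite if and only if $\kappa<\infty$.*

*Proof.* The two expressions for $\kappa$ follow from Lemmas 2.1(d) and 2.2.

(i) *The lower bound.* By Lemma 2.1(a), there are contact points $t_j\to\infty$ with $M(t_j)/\sqrt{2\log t_j}\to\kappa$. Apply Proposition 4.2 and Corollary 3.2(b) to the sets $I(t_j)$. This gives $\limsup\pm Z_n/a_n\ge(1-\varepsilon)^3(1+\sqrt\alpha\,\kappa)$ almost surely. Let $\varepsilon\to0$.

(ii) *The upper bound.* We may assume that $\kappa<\infty$. Take $t=k\log k$. By Lemma 2.1(b), the $2^k$ variables $G_n((I-P_t)\psi,w)$, $n\in I_k$, have variances at most $1-A(t)\le C/k$. So their expected maximum is bounded. By Proposition 4.1,
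$$\mathrm E\max_{I_k}G_n\le q^2M(k\log k)+C\le(q^2\kappa+o(1))\sqrt{2\log k}.$$
Apply Corollary 3.2(a) and let $q\to1$. □

The next theorem identifies the norming, whether or not $\kappa$ is finite.

**Theorem 5.2.** *Assume (1.1)–(1.3) and (1.5). Suppose that $K$ has bounded variation and that $\mathrm E|X|^a<\infty$ for some $a>0$. Then*
$$\limsup_{n\to\infty}\pm\frac{n\sqrt{h_n}\,J_n}{\sigma\big\{\sqrt{2\log\log n}+M_{A_{\rm sp}}(\log(1/h_n))\big\}}=1\quad\text{a.s.}$$

*Proof.* By Lemmas 2.1(d) and 2.2, we may replace $M_{A_{\rm sp}}$ by $M$.

(i) *The lower bound.* For large $t$ and $n\in I(t)$, concavity and (4.3) give $M(s_n)\le(1+3\varepsilon)M(t)$. So the lower bound follows from Proposition 4.2 with $\alpha=1$ and Corollary 3.2(b).

(ii) *The upper bound.* We have $\varphi(y)\le2\|f\|_2\|f1_{|x|\ge|y|/2}\|_2$. Interpolation between $L_1$ and $L_p$, together with Markov's inequality, gives $w(y)\le C|y|^{-c}$. Put $s=s_{2^k}$, $R=e^{(1+\varepsilon)s}$ and $t=(1+2\varepsilon)s$. For $n\in I_k$, (2.6) yields
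$$\operatorname{var}G_n((I-P_t)\psi,w)\le C(Re^{-t}+R^{-1})+\sup_{|y|\ge h_nR}w(y)\le Ce^{-ck}.$$
So the expected maximum of these variables tends to zero. By Proposition 4.1 and concavity,
$$\mathrm E\max_{I_k}G_n\le q^2(1+2\varepsilon)M(s)+C.$$
Since $|s_n-s|\le C$ on $I_k$, Corollary 3.2(a) gives the result on letting $q\to1$ and $\varepsilon\to0$. □

We turn to the bandwidths that work for every kernel. Let $\mathcal C$ be the complete metric space of continuous even probability densities supported in $[-1,1]$, with the supremum distance.

**Theorem 5.3.** *Assume (1.1) and (1.3). The LIL (1.4) holds for every kernel satisfying (1.2) if and only if*
$$\log\#\{h_1,\dots,h_n\}=O(\log\log n).\tag{5.1}$$
*If (5.1) fails, then $\limsup\pm Z_n/a_n=\infty$ almost surely for every $K$ in a dense $G_\delta$ subset of $\mathcal C$.*

*Proof.* Let $\mathcal N_k$ be the number of distinct values of $h_n$ on $I_k$. Condition (5.1) is equivalent to $\log\mathcal N_k=O(\log k)$.

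(i) *The lower bound.* Fix an integer $r>2$, and let $I=\{Nr^j:0\le j\le\log N/\log r\}$. The variables $G_n$, $n\in I$, have covariances at most $1/r$. Their variances $\int\psi^2(x)w(h_nx)\,dx$ tend to 1 as $N\to\infty$. Comparison with independent variables, by the Sudakov–Fernique inequality, gives
$$\mathrm E\max_IG_n\ge(\sqrt{1-2/r}-o(1))\,a_N.$$
Corollary 3.2(b), with $r$ arbitrarily large, shows that $\limsup\pm Z_n/a_n\ge1$ almost surely.

(ii) *The upper bound under* (5.1). Fix $t$ and put $g=(I-P_t)\psi$. As $n$ runs over the indices in $I_k$ that share one bandwidth, $nG_n(g,w)$ is a Brownian motion with variance parameter at most $\|g\|_2^2$, observed at the times $n^2$. The maximum of $G_n(g,w)$ over these indices therefore has mean at most $C\|g\|_2$, with $C$ universal. Apply Gaussian concentration to each of the $\mathcal N_k$ maxima, and Proposition 4.1 to $P_t\psi$:
$$\mathrm E\max_{I_k}G_n\le C_t+\sqrt{1-A(t)}\,\big(C+\sqrt{2\log\mathcal N_k}\big).$$
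Since $t$ is arbitrary, the left side is $o(\sqrt{\log k})$. Corollary 3.2(a) now gives (1.4).

(iii) *Necessity.* Suppose that $\log\mathcal N_k/\log k$ is unbounded. For $K\in\mathcal C$ let $\psi_K$ be the associated function $\psi$, and put
$$F_k(K)=(\log k)^{-1/2}\,\mathrm E\max_{I_k}G_n(\psi_K,1),\qquad k\ge2.$$
Each $F_k$ is continuous on $\mathcal C$. We claim that each closed set $\{\sup_kF_k\le m\}$ has empty interior.

Given $K\in\mathcal C$ and $a\in(0,1)$, let
$$K_T(x)=K(x)\,\frac{1+a\cos Tx}{1+a\hat K(T)}.$$
Then $K_T\in\mathcal C$, and $\|K_T-K\|_\infty\le2a\|K\|_\infty$ for large $T$. As $T\to\infty$,
$$\hat K_T^2=\hat K^2+\tfrac{a^2}4\big(\hat K^2(\cdot-T)+\hat K^2(\cdot+T)\big)+o(1)\quad\text{in }L_2.$$
A fixed non-trivial dilation moves the two translated terms to asymptotically disjoint positions. Hence, for each $s\ne0$,
$$\langle U_s\psi_{K_T},\psi_{K_T}\rangle\to\frac{\langle U_s\psi_K,\psi_K\rangle}{1+a^4/8}\le1-\frac{a^4}9.$$
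Fix $k$, and choose one $n\in I_k$ for each of the $\mathcal N_k$ bandwidths. For large $T$, the corresponding variables $G_n(\psi_{K_T},1)$ have variance 1 and covariances at most $1-a^4/10$. Sudakov's inequality gives
$$F_k(K_T)\ge ca^2\sqrt{\log\mathcal N_k/\log k},$$
with $c$ universal. This exceeds $m$ for a suitable $k$, which proves the claim.

By Baire's theorem, $\limsup_kF_k(K)=\infty$ on a dense $G_\delta$ set. For $K\in\mathcal C$ the function $U_{s_n}\psi_K$ is supported in $[-2h_n,2h_n]$, where eventually $w\ge1/4$. So (3.1) gives $\mathrm E\max_{I_k}G_n\ge\frac12F_k(K)\sqrt{\log k}$ for large $k$. Corollary 3.2(b) completes the proof. □

The block condition of Giné and Mason implies $\#\{h_1,\dots,h_n\}\le(\log n)^{1+o(1)}$. Theorem 5.3 therefore extends their LIL to all $\delta<1$ and all kernels (1.2).

## 6. Remarks on particular kernels and on the deviation from the true density

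**Proposition 6.1.** (a) *Let $K$ satisfy (1.2). Then $\kappa=0$ if $K$ has bounded variation and $\int K^2(x)\log^+|x|\,dx<\infty$. The same is true if $K$ has compact support and $\int|\hat K(\xi)|^4\log^+|\xi|\,d\xi<\infty$.*

(b) *Among even $C^\infty$ probability densities of bounded variation, $\kappa$ takes every value in $[0,\infty]$. For each $b\in(0,1/2)$ there is such a kernel with $M_{A_{\rm sp}}(t)\sim ct^b$.*

(c) *Let $T_i=\exp(32^i)$. The continuous probability density proportional to*
$$(1-|x|)_+\Big(1+\sum_{i\ge1}2^{-i}\cos T_ix\Big)$$
*has $\kappa=\infty$.*

*Proof.* (a) Young's inequality gives $\|L1_{|x|>2R}\|_2\le2\|K\|_1\|K1_{|x|>R}\|_2$. So the first condition implies $\int(1-A_{\rm sp})<\infty$. The second condition says that $\int(1-A_{\rm fr})<\infty$. Apply Lemma 2.1(c).

(b) The value 0 is covered by (a). Let $Y$ have a smooth even density supported in $[-1,1]$. Let $D_2,D_3,\dots$ be independent of each other and of $Y$, with
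$$\Pr\{D_i=1\}=\Pr\{D_i=-1\}=p_i/2,\qquad\Pr\{D_i=0\}=1-p_i,$$
where $p_i\le1/2$ and $\sum p_i<\infty$. Take integers $1\le k_2<k_3<\cdots$, and let $K$ be the density of $Y+\sum D_i10^{k_i}$. This kernel is smooth, even and of bounded variation.

With primes denoting independent copies, $L$ is the density of $Y+Y'+\sum(D_i+D_i')10^{k_i}$. Different digit sequences give bumps with disjoint supports. Hence $\psi^2$ is the density of $Y''+\sum D_i''10^{k_i}$, where all summands are independent, $|Y''|\le2$, and $\Pr\{D_i''=d\}$ is proportional to $\Pr\{D_i+D_i'=d\}^2$. In particular $\Pr\{D_i''\ne0\}\sim2p_i^2$. The modulus of the sum is within a constant factor of $10^{k_i}$, where $i$ is the last index with $D_i''\ne0$. For the two choices below it follows that
$$1-A_{\rm sp}(t)\sim2\sum_{i:\,k_i\log10>t}p_i^2.$$

If $k_i=i^2$ and $p_i\sim\theta i^{-3/2}(\log i)^{-1/2}$, this is asymptotic to $\rho(t)=\theta_1/(t\log t)$, with $\theta_1=2\theta^2\log10$. If $k_i=\lfloor i^r\rfloor$ with $r>2$ and $p_i=i^{-3/2}$, it is asymptotic to $\rho(t)=ct^{-2/r}$.

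In both cases $(1-\varepsilon)\rho(t+t_0)$ is a convex minorant of $1-A_{\rm sp}$ when $t_0$ is large. So $1-\bar A_{\rm sp}\sim\rho$, and the monotone density theorem (Bingham *et al.* 1987, §1.7.3) gives $\bar A_{\rm sp}'\sim-\rho'$. In the first case $M_{A_{\rm sp}}(t)\sim2\sqrt{2\theta_1\log t}$, so that $\kappa=2\sqrt{\theta_1}$, which is an arbitrary positive number. In the second case $M_{A_{\rm sp}}(t)\sim ct^{1/2-1/r}$ and $\kappa=\infty$.

(c) The Fourier transform $g$ of $(1-|x|)_+$ is non-negative, so $\hat K(\xi)\ge c\,2^{-i}g(\xi-T_i)$. Hence $1-A_{\rm fr}(t)\ge ct^{-4/5}$ at $t=32^i$. By Lemma 2.1(b), $\kappa=\infty$. □

Part (a) covers every kernel of bounded variation with $K(x)=O(1/\log|x|)$ at infinity, and in particular every bounded unimodal probability density. The logarithmic moment is close to necessary. In the examples of (b) with $0<\kappa<\infty$, the same digit computation shows that
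$$\int_{|x|>100}K^2(x)\,\frac{\log|x|}{(\log\log\log|x|)^2}\,dx<\infty.$$

Finally, consider the integrated squared error $\|f_{n,K}-f\|_2^2$. Suppose that $K$ is even and compactly supported, that $f''$ is bounded, and that $1/5<\delta<1$. After centring, this statistic differs from $J_n$ by $2\langle\mathrm Ef_{n,K}-f,\,f_{n,K}-\mathrm Ef_{n,K}\rangle$. The difference is an average of $n$ independent centred variables bounded by $Ch_n^2$. By Hoeffding's inequality it is almost surely $O(h_n^2\sqrt{\log n/n})$, which is $o(n^{-1}h_n^{-1/2})$.

Under these additional assumptions, the conclusions of Theorems 5.1 and 5.3 for a given kernel carry over to the centred integrated squared error. For example, with the kernel of Proposition 6.1(c), this statistic obeys the usual LIL when $h_n=2^{-\lfloor\log_2n\rfloor/4}$. With $h_n=n^{-1/4}$, the same normalized statistic is almost surely unbounded in both directions.
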